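\documentclass[conference,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathbb C}\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}\newcommand{\T}{\mathbb T}
\newcommand{\vx}{\mathbf x}\newcommand{\F}{\mathbf F}
\newcommand{\Sym}{\mathcal S}\newcommand{\eps}{\varepsilon}
\newcommand{\Norm}[1]{\left\|#1\right\|}
\newcommand{\namen}[1]{\textsc{#1}}

\begin{document}
\title{Optimal Stability for Full and Subsampled\\ Symmetrized Fourier Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Walk and Jung proved that $N=4n-3$ Fourier intensities of a zero-padded and symmetrized signal
$\vx\in\C^n$ with $x_0\in\R$ determine it stably up to sign. We show that the best constant in their
inequality is $(C_*+o(1))e^{-2G(N-1)/\pi}$, where $G$ is Catalan's constant and $C_*\approx1.90$ is
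explicit. For $s$--sparse signals we determine how stability depends on the number $m$ of intensities,
for all $m\geq Cs^3$: the best normalized constant is $\exp(-\Theta(s+s\log(n)/m))$, and random
frequencies attain it. In particular, $O(s^3+\log n)$ intensities give the same order of stability
$e^{-\Theta(s)}$ as all $4n-3$, so the sparsity does not multiply $\log n$. We also show that
$O(s\log(en/s))$ intensities always suffice for this.
\end{abstract}

\section{Introduction}

In \emph{phase retrieval} one asks how many intensity measurements determine a signal, and how strongly
measurement errors are amplified. \namen{Balan}, \namen{Casazza} and \namen{Edidin} \cite{BCE06} showed
that a real frame in $\R^M$ needs $2M-1$ vectors for injectivity. \namen{Balan} and \namen{Wang}
\cite{BW15} conjectured that stability is exponentially poor at this threshold, and \namen{Shmalo}
\cite{Shm26} found the exponential rate for Gaussian frames. For real $s$--sparse signals,
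$O(s\log(en/s))$ subgaussian measurements are stable by a theorem of \namen{Eldar} and
\namen{Mendelson} \cite{EM14}.

For Fourier measurements, \namen{Walk} and \namen{Jung} \cite{WJ13} obtained stability up to sign from
$N=4n-3$ intensities by symmetrizing the signal. The signals have $M=2n-1$ real parameters, so this is
the threshold case. Their constant is not explicit. For sparse signals it can be bounded in terms of the
sparsity, and they left open whether fewer Fourier samples then suffice.

Several results bear on these two points. \namen{Boyd}'s inequality for uniform norms of polynomial
factors \cite{Boy92} gives the constant as $e^{-2GN/\pi}$ up to powers of $N$. \namen{Shah} and
\namen{Urschel} \cite{SU26} recently met the same rate for contiguous Fourier submatrices, whose worst
condition number they found up to a bounded factor. In the sparse case \namen{Walk}, \namen{Jung} and
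\namen{Pfander} \cite{WJP14} gave the lower bound $\exp(-O(s^3\log s))$. The better bound $e^{-O(s)}$
follows from work of \namen{Nazarov} \cite{Naz94}, or from the Mahler measure estimates of
\namen{Dobrowolski} and \namen{Smyth} \cite{DS17} and of \namen{Akhtari} and \namen{Vaaler} \cite{AV18}.
An auto--convolution has $O(s^2)$ terms, so the restricted isometry theorem of \namen{Haviv} and
\namen{Regev} \cite{HR15} preserves this bound with $O(s^2\log^2(2s)\log n)$ random samples.

We first compute the optimal constant of \cite{WJ13} up to a factor $1+o(1)$ (Theorem~\ref{thm:full}).
We then find the cost of subsampling (Theorem~\ref{thm:sparse}). Up to factors $e^{O(s)}$, no $m$
frequencies have a constant above $n^{-(4s-2)/m}$, while $m\geq Cs^3/\eps$ random frequencies reach
this exponent within a factor $1+\eps$. Hence $O(s^3+\log n)$ samples give the constant $e^{-O(s)}$.
For large $n$ this is fewer than any restricted isometry of order $s$ requires, and too few for a plain
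union bound over the supports. Our proof sorts the supports by an additive rank $r$. There are about
$n^r$ supports of rank $r$, and on each of them a single differentiation removes $r$ frequencies.

\section{Symmetrization and Sparse Trigonometric Polynomials}

Let $\T=\R/\Z$ and $e(t)=e^{2\pi it}$, and let $(\F)_{jl}=N^{-1/2}e(jl/N)$ be the unitary DFT of length
$N$. We write $\Norm{\cdot}$ for the Euclidean norm and for the normalized $L^2$ norm on the circle.
For a trigonometric polynomial $p$, the $\ell^1$ norm of its coefficients is $\Norm{p}_A$. The letters
$C,C_1,C_2$ denote absolute constants, and $a\vee b=\max\{a,b\}$.

Let $\C^n_0=\{\vx\in\C^n:x_0\in\R\}$. For $\vx\in\C^n_0$ and $N\geq2n-1$ put
\begin{equation}
 \Sym(\vx)=(x_0,\dots,x_{n-1},0,\dots,0,\bar x_{n-1},\dots,\bar x_1)^T\in\C^N,\qquad
 f_\vx(t)=x_0+2\operatorname{Re}\sum_{j=1}^{n-1}x_je(jt).
\end{equation}
Then $(\F\Sym(\vx))_l=N^{-1/2}f_\vx(l/N)$ is real and $\Norm{\Sym(\vx)}=\Norm{f_\vx}$. The main theorem
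of \cite{WJ13} states that for $N=4n-3$ there is a $c>0$ with
\begin{equation}\label{eq:WJ}
 \Norm{|\F\Sym(\vx_1)|^2-|\F\Sym(\vx_2)|^2}\geq c\Norm{\Sym(\vx_1-\vx_2)}\Norm{\Sym(\vx_1+\vx_2)}
 \quad\text{for all }\vx_1,\vx_2\in\C^n_0.
\end{equation}
As in that paper, our starting point is the factorization
\begin{equation}\label{eq:binom}
 f_{\vx_1}^2-f_{\vx_2}^2=f_{\vx_1-\vx_2}\,f_{\vx_1+\vx_2}.
\end{equation}
If $\vx$ is $s$--sparse, then $f_\vx$ has at most $2s$ terms. Such a polynomial is rarely very small:

\begin{theorem}[Tur\'an--Nazarov inequality, \cite{Naz94}]\label{thm:naz}
There is an absolute constant $A_0\geq1$ such that
$\Norm{p}_A\leq(A_0/|E|)^{k-1}\sup_E|p|$ for every trigonometric polynomial $p$ with at most $k$ terms
and every $E\subset\T$ of positive measure.
\end{theorem}

Nazarov removes one frequency at a time by differentiation and controls each step by a weak--type bound
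for the logarithmic derivative. We need that bound in the following classical form.

\begin{lemma}\label{lem:kolm}
If $Q\neq0$ is a polynomial of degree at most $M$, where $M\geq1$, and $0<\gamma<1$, then
\[
 \int_\T\Big(1\vee\frac{|Q'(e(t))|}{M|Q(e(t))|}\Big)^\gamma dt\leq\frac3{1-\gamma}.
\]
\end{lemma}
\begin{proof}
Let $z_j$ be the zeros of $Q$ and put
\[
 g_1(z)=\frac1M\sum_{|z_j|\leq1}\frac1{1-z_jz},\qquad g_2(z)=\frac1M\sum_{|z_j|>1}\frac1{1-z/z_j}.
\]
On $|z|=1$ we have $zQ'/(MQ)=g_1(\bar z)-g_2(z)+\#\{j:|z_j|>1\}/M$. So the integrand is at most
$1+|g_1(\bar z)|^\gamma+|g_2(z)|^\gamma$. Each $g_i$ is zero or has positive real part in the disc, and
$g_i(0)\leq1$. Hence $(1-\gamma)|g_i|^\gamma\leq\cos(\pi\gamma/2)|g_i|^\gamma\leq\operatorname{Re}g_i^\gamma$.
The mean value property and Fatou's lemma give $\int|g_i|^\gamma\leq1/(1-\gamma)$.
\end{proof}

\section{Recovery from All Symmetrized Fourier Measurements}

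Let $G=\int_1^\infty\frac{\log y}{1+y^2}dy$ be Catalan's constant, and define
\begin{equation}
 \delta=e^{2G/\pi}=1.7916\ldots,\qquad
 w(\theta)=\frac1{\pi\sin\theta}\log\frac{1+\sin\theta}{1-\sin\theta},\qquad
 H=\frac1{2\pi}\int_0^{2\pi}w\log w\,d\theta .
\end{equation}

\begin{theorem}\label{thm:full}
Let $N=4n-3$ and let $c_N$ be the largest constant for which \eqref{eq:WJ} holds. Then
\begin{equation}\label{eq:asym}
 c_N=\big(2e^{-H/2}+o(1)\big)\,\delta^{-(N-1)}\qquad\text{as }n\to\infty.
\end{equation}
\end{theorem}

Numerically, $C_*=2e^{-H/2}\approx1.90$. To restate the problem, call a polynomial $P$ of degree at most
$d$ \emph{$d$--symmetric} if $P(z)=\zeta z^d\overline{P(1/\bar z)}$ for some $|\zeta|=1$. This class is
invariant under scalar multiplication and under rotations of $z$. For $d=2n-2$ its members are, up to
unimodular factors, the polynomials $P(e(t))=e((n-1)t)f_\vx(t)$. A product of two of them has degree
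less than $N=2d+1$. So \eqref{eq:binom} and Parseval's identity give
\begin{equation}\label{eq:alpha}
 c_N=\frac{\alpha_d}{\sqrt{2d+1}},\qquad
 \alpha_d=\min\Big\{\frac{\Norm{PQ}}{\Norm P\Norm Q}:P,Q\neq0\text{ are $d$--symmetric}\Big\}.
\end{equation}

We write the larger of two distances as a logarithmic potential, a device from the theory for uniform
norms (see \namen{Pritsker} \cite{Pri01}). Let $|\varphi|<\pi/2$, $a=e^{i\varphi}$ and $b=-\bar a$. Any
two distinct points of the circle can be rotated into this position. The Poisson kernels of the right
half-plane at $a$ and of the left half-plane at $b$ both equal
$\rho_\varphi(y)=\cos\varphi/(\pi(1-2y\sin\varphi+y^2))$. Therefore
\begin{equation}\label{eq:far}
 \log(|a-z|\vee|b-z|)=\int_\R\log|iy-z|\,\rho_\varphi(y)\,dy\qquad(z\in\C).
\end{equation}
Averaging over $|z|=1$ shows $\int\log^+|y|\,\rho_\varphi(y)dy=U(\varphi)$, where
\[
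 U(t)=\frac1\pi\int_{\pi/2}^{3\pi/2}\log|e^{it}-e^{i\theta}|\,d\theta,\qquad
 U'(t)=\frac1{2\pi}\log\frac{1-\sin t}{1+\sin t}.
\]
Thus $U$ is even and strictly decreasing on $[0,\pi]$, with $U(0)=\log\delta$ and $U''(0)=-1/\pi$.

Let $R=\ell\prod_j(z-z_j)$ be $2d$--symmetric, so that $|R(iy)|=|y|^{2d}|R(i/y)|$. The measure
$\rho_\varphi dy$ is invariant under $y\mapsto1/y$. Summing \eqref{eq:far} over the zeros therefore gives
\begin{equation}\label{eq:K}
 K_\varphi(R):=|\ell|\prod_j(|a-z_j|\vee|b-z_j|)=e^{2dU(\varphi)+I_\varphi(R)},\qquad
 I_\varphi(h):=2\int_{-1}^1\log|h(iy)|\,\rho_\varphi(y)\,dy,
\end{equation}
and $2\rho_\varphi$ is a probability density on $(-1,1)$. The substitution $x=2y/(1+y^2)$ shows
\[
 2\int_{-1}^1\frac{1-y^2}{|e^{i\theta}-iy|^2}\,\rho_0(y)\,dy
 =\frac1\pi\int_{-1}^1\frac{dx}{1-x\sin\theta}=w(\theta).
\]
In particular $w$ has mean one. Also $w\geq2/\pi$ and $w\in L^2$. For $h$ in the Hardy space of the disc,
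$\log|h|$ is at most its Poisson integral. With Jensen's inequality for $|h|^2/w$ we get
\begin{equation}\label{eq:szego}
 I_0(h)\leq\frac1{2\pi}\int_0^{2\pi}w(\theta)\log|h(e^{i\theta})|\,d\theta\leq\frac H2+\log\Norm h .
\end{equation}
The first inequality is an equality if $h$ is a polynomial without zeros in the closed disc.

Write $\nu_P$ for the counting measure of the zeros of $P$. In the next lemma the polynomials depend on
$d\to\infty$, and convergence of measures is weak convergence on the Riemann sphere.

\begin{lemma}\label{lem:zeros}
(i) Let $R$ be $2d$--symmetric with $\Norm R\leq2$ and $\max_{|z|\leq1/2}|R(z)|\geq e^{-o(d)}$. Then
$\nu_R/(2d)$ tends to the uniform distribution on the unit circle.

(ii) Suppose that $\nu_P/d$ tends to the uniform distribution on the left half of the circle. Let
$\tilde P$ be $P$ divided by its factors $z-z_j$ with $|z_j-1|<1/2$. Then there are points $a_d\to1$ on
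the circle with
\[
 \Norm P^2\leq(1+o(1))\frac{|\tilde P(a_d)|^2}{2\sqrt d}.
\]
If $\tilde P=P$, then also $\Norm P^2\geq(1-o(1))|P(1)|^2/(2\sqrt d)$.
\end{lemma}
\begin{proof}
(i) The subharmonic functions $u_d=\frac1{2d}\log|R|$ are at most $\log^+|z|+o(1)$. By the compactness
theorem for subharmonic functions \cite[Thm.~4.1.9]{Hor}, every subsequence has a further subsequence
converging in $L^1_{\rm loc}$ to a subharmonic $u$, and
$\max_{|z|\leq1/2}u\geq\limsup\max_{|z|\leq1/2}u_d=0$. Since $u\leq0$ in the disc, it vanishes there.
By symmetry $u=\log^+|z|$. Now take Laplacians.

(ii) Only $o(d)$ factors are removed. Scale $P$ so that $\tilde P=\prod_j(z-z_j)/(1\vee|z_j|)$, and put
$U_d(t)=\frac1d\log|\tilde P(e^{it})|$. The kernel $\log|e^{it}-z|-\log^+|z|$ is upper semicontinuous in
$(t,z)$, including at $z=\infty$. Also $|P|\leq3^{o(d)}|\tilde P|$ on the circle. Hence
$|P(e^{it})|\leq e^{d(U(1/4)+o(1))}$ uniformly for $1/4\leq|t|\leq\pi$.

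For $|t|\leq1/4$ and $|z-1|\geq1/2$, the kernel and its $t$--derivatives are continuous. So $U_d\to U$ in
$C^2[-1/4,1/4]$. Let $t_d$ maximize $U_d$ on this interval and put $a_d=e^{it_d}$. Then $t_d\to0$, and
Laplace's method gives
\[
 \frac1{2\pi}\int_{-1/4}^{1/4}e^{2dU_d(t)}dt\sim\frac{|\tilde P(a_d)|^2}{2\pi}\int_\R e^{-dt^2/\pi}dt
 =\frac{|\tilde P(a_d)|^2}{2\sqrt d}.
\]
The rest of the circle is negligible because $U(1/4)<U(0)$. On the arc $|t|\leq1/4$ we have
$|P|\leq|\tilde P|\leq|\tilde P(a_d)|$, and both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
By \eqref{eq:alpha} it suffices to show $\alpha_d\sim2\sqrt{2d}\,e^{-H/2}\delta^{-2d}$. We do this for $d$
of either parity.

\emph{Upper bound.} Let $w_J\geq2/\pi$ be the $J$th Fej\'er mean of $w$. By the Fej\'er--Riesz theorem,
$w_J=|h|^2$ for a unique polynomial $h$ with $h(0)>0$ and no zeros in the closed disc. Since $w$ is even
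and $\pi$--periodic, $h$ is even and has real coefficients. Moreover $\Norm h=1$, and
$I_0(h)=\frac1{4\pi}\int w\log w_J\to H/2$ as $J\to\infty$, because $\log w_J\to\log w$ in $L^2$.
Fix $J$, let $d>\deg h$ and put
\[
 R(z)=h(z)+(-1)^dz^{2d}h(1/z)=h(z)(1+B(z)).
\]
Here $B$ is a Blaschke product with $|B(z)|\leq|z|^d$ in the disc. So $I_0(R)\to I_0(h)$ by dominated
convergence. Further, $R$ is $2d$--symmetric of degree $2d$, all its zeros lie on the circle, and
$\Norm R=\sqrt2$. As $R$ is even and $R(\pm i)=2h(i)\neq0$, the open left and right half-planes contain
$d$ zeros each.

Factor $R=PQ$, where $P$ has the left zeros and $Q$ the right ones. Both factors are $d$--symmetric, and
$|P(1)Q(-1)|=K_0(R)$. Apply Lemma~\ref{lem:zeros}(i) to $R$ and then (ii) to $P(z)$ and $Q(-z)$. With
\eqref{eq:K} this gives
\[
 \alpha_d\leq(1+o(1))\,2\sqrt{2d}\,e^{-I_0(h)}\delta^{-2d}.
\]
Now let $J\to\infty$.

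\emph{Lower bound.} Let $P,Q$ attain $\alpha_d$, scaled so that $R=PQ$ has norm one. Then
$|R|\leq\sqrt{2d+1}$ in the closed disc. Let $a$ and $b$ maximize $|P|$ and $|Q|$ on the circle. By the
upper bound, $|P(a)Q(b)|\geq1/\alpha_d\geq\delta^{2d}e^{-o(d)}$. So $a\neq b$ for large $d$, and after a
rotation $a=e^{i\varphi}$ and $b=-\bar a$. Then
\[
 e^{2dU(0)-o(d)}\leq|P(a)Q(b)|\leq K_\varphi(R)=e^{2dU(\varphi)+I_\varphi(R)}\leq e^{2dU(\varphi)}\sqrt{2d+1}.
\]
This forces $\varphi\to0$, $I_\varphi(R)=o(d)$ and
\begin{equation}\label{eq:loss}
 \log\frac{K_\varphi(R)}{|P(a)Q(b)|}
 =\int\log^+\Big|\frac{b-z}{a-z}\Big|\,d\nu_P+\int\log^+\Big|\frac{a-z}{b-z}\Big|\,d\nu_Q=o(d).
\end{equation}
The mass of $\rho_\varphi$ on $[-1/2,1/2]$ stays bounded below, so $I_\varphi(R)=o(d)$ implies the
hypothesis of Lemma~\ref{lem:zeros}(i). By \eqref{eq:loss}, $P$ has $o(d)$ zeros in each compact subset of
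the open right half-plane, and likewise $Q$ on the left. Hence $\nu_P/d$ and $\nu_Q/d$ tend to the
uniform distributions on the left and right half circles.

Lemma~\ref{lem:zeros}(ii) and its mirror image now give $a_d\to1$ and $b_d\to-1$ with
\[
 1/\alpha_d=\Norm P\Norm Q\leq(1+o(1))\,|\tilde P(a_d)\tilde Q(b_d)|/(2\sqrt d).
\]
For large $d$, each removed zero $z_j$ satisfies $|a_d-z_j|\vee|b_d-z_j|\geq1$. Rotate once more so that
$a_d=e^{i\psi}$ and $b_d=-\bar a_d$, where $\psi\to0$. We obtain
\begin{equation}\label{eq:last}
 \frac1{\alpha_d}\leq(1+o(1))\frac{K_\psi(R)}{2\sqrt d}\leq(1+o(1))\frac{\delta^{2d}e^{I_\psi(R)}}{2\sqrt d}.
\end{equation}
Take a subsequence that realizes $\limsup I_\psi(R)$ and along which $R\to h$ locally uniformly in the
disc. The $j$th and $(2d-j)$th coefficients of $R$ have equal modulus, so $\Norm h^2\leq1/2$. Since
$|R(iy)|\leq(1-y^2)^{-1/2}$, the reverse Fatou lemma and \eqref{eq:szego} give
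$\limsup I_\psi(R)\leq I_0(h)\leq(H-\log2)/2$. Inserting this in \eqref{eq:last} finishes the proof.
\end{proof}

For arbitrary $\vx\in\C^n$, \cite{WJ13} uses the vector
$(\mathbf0_n,x_0,\dots,x_{n-1},\bar x_{n-1},\dots,\bar x_0,\mathbf0_{n-1})^T$ of length $4n-1$. Its DFT is
real, and its middle block lists the coefficients of a general $(2n-1)$--symmetric polynomial with
$\zeta=1$. So \eqref{eq:alpha} holds with $d=2n-1$, and we have:

\begin{corollary}
For this symmetrization and $N=4n-1$, the best constant in \eqref{eq:WJ} over $\vx_1,\vx_2\in\C^n$ also
satisfies \eqref{eq:asym}.
\end{corollary}

\section{Recovery of Sparse Signals from Few Symmetrized Fourier Measurements}

For frequencies $\Omega=(t_1,\dots,t_m)\in\T^m$, let $\kappa_s(\Omega)$ be the largest $\kappa$ such that
\begin{equation}\label{eq:kappa}
 \Big(\frac1m\sum_{i=1}^m\big|f_{\vx_1}(t_i)^2-f_{\vx_2}(t_i)^2\big|^2\Big)^{1/2}
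 \geq\kappa\Norm{\Sym(\vx_1-\vx_2)}\Norm{\Sym(\vx_1+\vx_2)}
\end{equation}
for all $\vx_1,\vx_2\in\C_0^n$ whose sum and difference are $s$--sparse. Thus $\kappa_{2s}$ covers all
pairs of $s$--sparse signals. On the grid $\T_N=\{l/N:0\leq l<N\}$ the measurements are entries of
$N|\F\Sym(\vx)|^2$. For $s=n$ and $\Omega=\T_{4n-3}$, \eqref{eq:kappa} is \eqref{eq:WJ} with
$\kappa=c\sqrt N$.

\begin{theorem}\label{thm:sparse}
There is an absolute constant $C$ such that the following holds for all $n\geq2s$.
\begin{enumerate}
\item[(a)] Every $\Omega\in\T^m$ satisfies
\[
 \kappa_s(\Omega)\leq2s\min\big\{4^{1-s},\ \pi^{4s-2}(n/2s)^{-(4s-2)/m}\big\}.
\]
\item[(b)] Let $0<\eps\leq1$ and $m\geq Cs^3/\eps$, and let $N\geq\max\{2n,(2/\eps)^{Cs^2}\}$ be prime.
If $t_1,\dots,t_m$ are independent and uniform on $\T_N$, then with probability at least $1-e^{-m}$
\[
 \kappa_s(\Omega)\geq(\eps/2)^{Cs}\,n^{-(1+\eps)(4s-2)/m}.
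\]
\item[(c)] Let $m\geq Cs\log(en/s)$ and let $N\geq5n$ be any integer. If $t_1,\dots,t_m$ are independent
and uniform on $\T_N$, then $\kappa_s(\Omega)\geq e^{-Cs}$ with probability at least $1-e^{-m/C}$.
\end{enumerate}
\end{theorem}

For $n\geq(2/\eps)^{Cs^2}$ any prime between $2n$ and $4n$ can be used in (b), so no additional zero
padding is needed. Signals with complex $x_0$ are covered by prepending a zero.

The main part is (b). We lift each support to a torus defined by its short additive relations. This is in
the spirit of the Boyd--Lawton limit for Mahler measures \cite{Law83} and of the Freiman isomorphisms in
\cite{WJP14}. For the next two lemmas fix $k\geq2$, $0<\eta\leq1$, $L=\lceil8\eta^{-4}\rceil$ and a prime
$N\geq2n$ with
\begin{equation}\label{eq:prime}
 N>(kL)^k.
\end{equation}
Let $\mathcal L$ be the family of sets $\Lambda\subset\{0,\dots,2n-1\}$ with $0\in\Lambda$ and
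$2\leq|\Lambda|\leq k$. For $\Lambda\in\mathcal L$ put
\[
 \mathcal R=\Big\{a\in\Z^\Lambda:\Norm a_\infty\leq L,\ \sum_\lambda a_\lambda\lambda\equiv0\bmod N\Big\},
 \qquad W=\mathcal R^\perp\subset\R^\Lambda,\qquad V=W+\R\mathbf1 .
\]
We call $r=\dim W$ the \emph{rank} of $\Lambda$, and we call the vectors $\theta\in V\cap[0,1]^\Lambda$
\emph{admissible}. The unit vector at $\lambda=0$ lies in $\mathcal R$, so this coordinate vanishes on
$W$ and $\dim V=r+1$. Since $W$ is rational, its image $Y$ in $\T^\Lambda$ is a subtorus. We give $Y$ its
Haar probability measure.

\begin{lemma}\label{lem:rank}
(i) All ranks lie in $\{1,\dots,k\}$, and at most $k(2L+1)^{k^2}(2n)^r$ sets in $\mathcal L$ have rank $r$.

(ii) A trigonometric polynomial on $\T^\Lambda$ of degree at most $L$ in each variable has the same mean
over $Y$ as over the points $(\lambda t)_{\lambda\in\Lambda}$, $t\in\T_N$.

(iii) For every $c\in\C^\Lambda$ there is an admissible $\theta$ with at least $r$ zero coordinates and
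$\Norm{\theta c}_1\geq2^{-r}\Norm c_1$, where $\theta c$ is the entrywise product.
\end{lemma}
\begin{proof}
List $\Lambda$ in increasing order. Choose $|\Lambda|-r$ independent vectors of $\mathcal R$ as the rows
of a matrix. It has a maximal minor $\Delta$ with $0<|\Delta|\leq(kL)^k<N$, so $\Delta$ is invertible
modulo $N$.

(i) The matrix and the $r$ elements of $\Lambda$ outside the minor determine the other elements modulo
$N$, and hence determine $\Lambda$. There are at most $k(2L+1)^{k^2}$ such matrices. If $r=0$, all
elements would be zero, contradicting $|\Lambda|\geq2$.

(ii) Consider a character $e(a\cdot y)$ with $\Norm a_\infty\leq L$. Its mean over the points is $1$ if
$a\in\mathcal R$ and $0$ otherwise. Its mean over $Y$ is $1$ if $a\in\operatorname{span}\mathcal R$ and
$0$ otherwise. If $a$ lies in the span, then $\Delta a$ is an integer combination of the rows by Cramer's
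rule. So $\Delta\sum a_\lambda\lambda\equiv0\bmod N$, and $a\in\mathcal R$.

(iii) The cone $V\cap[0,\infty)^\Lambda$ is pointed and polyhedral, and $\dim V=r+1$. A vector on an
extreme ray satisfies $r$ independent constraints with equality, so it has at least $r$ zero coordinates.
By Carath\'eodory's theorem, $\mathbf1$ is a sum of at most $r+1$ such vectors $\theta^{(j)}$. They are
admissible and $\sum_j\|\theta^{(j)}c\|_1=\Norm c_1$. Finally, $r+1\leq2^r$.
\end{proof}

Multiplying the coefficients by an admissible $\theta$ is a differentiation along $Y$. Its effect can
therefore be bounded independently of how many terms it removes.

\begin{lemma}\label{lem:moment}
Let $\Norm c_1\leq1$, let $\theta$ be admissible, and put
\[
 \Phi(y)=\frac{|\sum_\lambda\theta_\lambda c_\lambda e(y_\lambda)|\vee\eta}
 {|\sum_\lambda c_\lambda e(y_\lambda)|\vee\eta},\qquad
 X_{c,\theta}(t)=\log\Phi\big((\lambda t)_{\lambda\in\Lambda}\big).
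\]
If $t$ is uniform on $\T_N$ and $0<\gamma<1$, then
$\mathbb E\,e^{\gamma X_{c,\theta}(t)}\leq2+3/(1-\gamma)$.
\end{lemma}
\begin{proof}
The admissible vectors form a rational polytope. By continuity we may thus assume $\theta=u/M$ with
integers $0\leq u_\lambda\leq M$. Then $v=u-u_0\mathbf1$ is an integer vector in $W$. For $y\in Y$ put
$Q(z)=\sum_\lambda c_\lambda e(y_\lambda)z^{u_\lambda}$. For $\tau\in\T$,
\[
 \Phi(y+\tau v)=\frac{(|Q'(e(\tau))|/M)\vee\eta}{|Q(e(\tau))|\vee\eta}.
\]
This equals $1$ if $Q=0$, and is at most $1\vee|Q'/(MQ)|$ otherwise. Lemma~\ref{lem:kolm} and the
invariance of Haar measure give $\int_Y\Phi^\gamma\leq3/(1-\gamma)$.

The function $\log(\cdot\vee\eta)$ is $\eta^{-1}$--Lipschitz, and $\Phi\leq\eta^{-1}$. Hence on all of
$\T^\Lambda$
\[
 |\Phi^\gamma(y+x)-\Phi^\gamma(y)|\leq2\eta^{-2}\sum_\lambda|c_\lambda|\,|e(x_\lambda)-1|.
\]
The integral of $|e(x)-1|^2$ against the Fej\'er kernel of degree $L$ is $2/(L+1)$. Convolving with this
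kernel in every variable therefore changes $\Phi^\gamma$ by at most $2\eta^{-2}\sqrt{2/(L+1)}\leq1$.
Apply Lemma~\ref{lem:rank}(ii) to the smoothed function.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Let $\mathcal P$ be the set of all $p=f_\vx$ with $\vx\in\C_0^n$ $s$--sparse and $\Norm p_A=1$. Put $k=2s$.
For $p\in\mathcal P$ we have $|p|\leq1$ and $1/k\leq\Norm p^2\leq1$. By \eqref{eq:binom},
\[
 \kappa_s(\Omega)=\min_{p,q\in\mathcal P}\frac{(\frac1m\sum_i|p(t_i)q(t_i)|^2)^{1/2}}{\Norm p\Norm q}.
\]

(a) For the first bound take $p=\cos^{2s-2}(\pi t)$ and $q=\sin^{2s-2}(\pi t)$, so that $|pq|\leq4^{1-s}$.
For the second, Dirichlet's simultaneous approximation theorem gives an integer $1\leq\lambda\leq n/2s$
with $\operatorname{dist}(2\lambda t_i,\Z)\leq(n/2s)^{-1/m}$ for all $i$. Take
$p=q=\sin^{2s-1}(2\pi\lambda t)$. Its positive frequencies are $\lambda,3\lambda,\dots,(2s-1)\lambda<n$, so
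$p\in\mathcal P$. Moreover $|\sin(2\pi\lambda t_i)|\leq\pi(n/2s)^{-1/m}$.

(b) \emph{Parameters.} Put
\[
 \beta=\frac{\log2n}m,\qquad\gamma=1-\frac\eps4,\qquad
 b=(1+\eps)\Big(\beta+\log\frac{14}\eps+3\Big),\qquad\eta=\tfrac12(2e^b)^{-2(k-1)}.
\]
Then $\log(kL)\leq C_1kb$. Since $\beta\leq(\log N)/m$, the assumptions on $m$ and $N$ imply
\eqref{eq:prime} when $C$ is large. They also give
\begin{equation}\label{eq:E}
 E:=\log\big(k^2(2L+1)^{k^2}(3/\eta)^{4k}\big)\leq C_2k^3b\leq\eps bm/4 .
\end{equation}

\emph{One differentiation.} We claim that with probability at least $1-e^{-m}$,
\begin{equation}\label{eq:step}
 \frac1m\sum_{i=1}^mX_{c,\theta}(t_i)\leq rb
\end{equation}
for all $r$, all $\Lambda\in\mathcal L$ of rank $r$, all $\Norm c_1\leq1$ and all admissible $\theta$.

For fixed $\Lambda$, measure the pairs $(c,\theta c)$ by the larger of the two $\ell^1$ norms. They form a
subset of a unit ball of real dimension at most $4k$. This subset contains an $\eta$--net with at most
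$(3/\eta)^{4k}$ elements. Moving to the net changes $X_{c,\theta}$ by at most $2$. For a net point,
Lemma~\ref{lem:moment} and Markov's inequality show that the average in \eqref{eq:step} exceeds $rb-2$
with probability at most $e^{-\gamma m(rb-2)}(14/\eps)^m$. By Lemma~\ref{lem:rank}(i) and \eqref{eq:E},
the failure probability for rank $r$ is thus at most
\[
 \frac1k\exp\Big(E+m\big(r\beta-\gamma rb+2+\log\tfrac{14}\eps\big)\Big)
 \leq\frac{e^{-m}}k\exp\Big(mr\big(\beta+\log\tfrac{14}\eps+3-(1-\tfrac\eps2)b\big)\Big)\leq\frac{e^{-m}}k .
\]
The last step uses $(1-\eps/2)(1+\eps)\geq1$. Summing over $r$ proves the claim.

\emph{Iteration.} Assume \eqref{eq:step} and let $p_0=p\in\mathcal P$. Suppose $p_j$ has at least two
terms. Multiply it by a character so that its lowest frequency is $0$; this does not change $|p_j|$. Its
set of frequencies now belongs to $\mathcal L$. Let $r_j\geq1$ be the rank of this set and $c$ the
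coefficient vector. Take $\theta$ from Lemma~\ref{lem:rank}(iii), and let $p_{j+1}$ have coefficients
$\theta c$. Then $p_{j+1}$ has at least $r_j$ fewer terms than $p_j$, and
$2^{-r_j}\Norm{p_j}_A\leq\Norm{p_{j+1}}_A\leq1$.

The process therefore stops with $\sum_jr_j\leq k-1$, at a single term of modulus at least $2^{-(k-1)}$.
At step $j$ we have $X_{c,\theta}=\log(|p_{j+1}|\vee\eta)-\log(|p_j|\vee\eta)$. So the inequalities
\eqref{eq:step} telescope to
\begin{equation}\label{eq:geo}
 \prod_{i=1}^m\big(|p(t_i)|\vee\eta\big)^{1/m}\geq(2e^b)^{-(k-1)}=\sqrt{2\eta}
 \qquad\text{for all }p\in\mathcal P.
\end{equation}
For $p,q\in\mathcal P$ we have $(|p|\vee\eta)(|q|\vee\eta)\leq|pq|+\eta$. By \eqref{eq:geo} and the
inequality of arithmetic and geometric means, $\frac1m\sum_i|p(t_i)q(t_i)|\geq2\eta-\eta$. Hence
$\kappa_s(\Omega)\geq\eta$. Since $2(k-1)=4s-2$, this gives the stated bound.

(c) We combine Theorem~\ref{thm:naz} with the small--ball method of \namen{Koltchinskii} and
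\namen{Mendelson} \cite{KM15}. Let $\tau=(100A_0)^{-k}$ and $E_p=\{|p|<\tau\}$ for $p\in\mathcal P$. Then
$|E_p|\leq0.01$ by Theorem~\ref{thm:naz}. The function $p^2-\tau^2$ has at most $4n-4$ zeros counted with
multiplicity, and a common endpoint of two arcs of $E_p$ is a multiple zero. So $E_p$ consists of at most
$2n$ arcs, and it contains at most $0.01N+2n\leq0.41N$ grid points.

For a fixed support, $p$ ranges in a real space of dimension at most $2s$. The classes $\{p<\tau\}$ and
$\{p>-\tau\}$ thus have VC dimension at most $3s$. By Sauer's lemma, the sets $E_p$ cut out at most
$S=\binom ns(em/3s)^{6s}$ subsets of any $m$ points. The Vapnik--Chervonenkis inequality
\cite[Thm.~12.5]{DGL} bounds by $8Se^{-m\sigma^2/32}$ the probability that some empirical frequency
deviates from its mean by more than $\sigma$. For $\sigma=0.04$ and $C$ large this is at most $e^{-m/C}$.
Outside that event, each $E_p$ contains at most $0.45m$ samples. So $|pq|\geq\tau^2$ on at least $m/10$
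samples, and $\kappa_s(\Omega)\geq\tau^2/\sqrt{10}$.
\end{proof}

Constant polynomials show that $\kappa_s\leq1$. Also, $\kappa_s(\Omega)>0$ requires $m\geq s$, since
otherwise some $p\in\mathcal P$ vanishes on $\Omega$. Combining these remarks with
Theorem~\ref{thm:sparse} for $\eps=1$, we get:

\begin{corollary}
Let $n\geq2s$. For all $m\geq Cs^3$ we have, with absolute implied constants,
\begin{equation}
 \inf_{\Omega\in\T^m}\log\frac e{\kappa_s(\Omega)}=\Theta\Big(s+\frac{s\log n}m\Big).
\end{equation}
For each sufficiently large fixed $A$, the least $m$ for which some $\Omega$ has
$\kappa_s(\Omega)\geq e^{-As}$ is at least a constant multiple of $s+\log n$, and is at most
$C\min\{s^3+\log n,\ s\log(en/s)\}$. In particular it is $\Theta(\log n)$, uniformly for
$s\leq(\log n)^{1/3}$.
\end{corollary}

\section{Conclusion}

We have determined the asymptotically exact stability constant for $4n-3$ and for $4n-1$ symmetrized
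Fourier intensities. For sparse signals, the reduction in the number of measurements suggested in
\cite{WJ13} is possible without masks, and its cost is the one forced by Dirichlet's approximation
theorem. The sparse guarantees hold for all signals at once, but the frequencies are random and we give no
efficient decoder. It remains open whether the condition $m\geq Cs^3$ can be relaxed to $m\geq Cs$, and
what the exact base in the factor $e^{-\Theta(s)}$ is.

\end{document}
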